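# Rectangular weight matrices for identifying several sources in elliptic PDEs: a construction and a lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted $\ell^1$-regularization with a diagonal weight matrix can recover one source in an elliptic PDE from boundary data. We study how much more a rectangular weight matrix can do. The setting is $-\Delta u+\epsilon u=f$, $\epsilon>0$, in a planar domain, with a fixed number $m$ of noise-free measurements and a source grid with $n\to\infty$ points. For $0<\gamma\le1$, we construct at most $e^{16s/\sqrt\gamma}$ measurements and a weight matrix with at most $n^{1+\gamma}$ rows that recover every $s$-sparse source, whatever its signs and separation. If every disc of a fixed radius contains at most $q$ sources, then $O_{q,\gamma}(s^2)$ measurements suffice. Conversely, if $6\le q\le s$ and the radius is small, every choice of $m$ measurements requires $n^{c\min\{s,\,qs^2/m\}}$ rows, with an absolute $c>0$. For fixed $q\ge6$, weight matrices of a fixed polynomial size $n^p$, $p>1$, therefore need $\Theta(s^2)$ measurements, although $4s-1$ measurements determine the source. For unrestricted supports, a gap between $s^3$ and $e^{O(s)}$ remains.

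**Mathematics Subject Classification:** 35R30, 47A52, 65F22.

**Keywords:** Sparsity regularization, inverse source problems, weight matrices, super-resolution, lower bounds.

## 1 Introduction

Suppose that a source $f=\sum_j x_j\phi_j$ with few nonzero coefficients is to be found from $m$ measurements of $u|_{\partial\Omega}$, where
$$-\Delta u+\epsilon u=f\ \text{ in }\Omega,\qquad \partial u/\partial\mathbf n=0\ \text{ on }\partial\Omega. \tag{1}$$
Given the forward matrix $\mathsf A\in\mathbb R^{m\times n}$ and the data $b$, weighted sparsity regularization solves
$$\min_{x\in\mathbb R^n}\Big\{\tfrac12\|\mathsf Ax-b\|_2^2+\alpha\|\mathsf Wx\|_1\Big\}. \tag{2}$$

Elvetun and Nielsen [1] constructed a diagonal $\mathsf W$ that recovers every single source as $\alpha\to0$, provided that no two columns of $\mathsf A$ are parallel. They left the recovery of $s\ge2$ sources open. Later papers give sufficient conditions for several sources, involving sign constraints, disjoint projections or almost parallel images [2, 3, 4]. Weighted total variation is studied in [5, 6].

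We let $\mathsf W$ be any $N\times n$ matrix. It may depend on $\mathsf A$, but not on the source. The number $N$ measures the size of (2). For planar domains, exact data and sufficiently fine grids, we prove two results.

- With suitable measurements, $N\le n^{1+\gamma}$ suffices for any fixed number of sources and sinks, even in neighbouring cells (Theorem 4.1).
- With any measurements, a polynomial $N$ requires $m$ to grow at least quadratically in $s$, once six sources may be close together (Theorem 4.3).

The two results match in their dependence on $s$ when the number of nearby sources is bounded.

Standard $\ell^1$-methods for super-resolution need separation when the signs are arbitrary [7, 8]. Positivity can remove this need [9]. Algebraic methods for point sources need no separation [10], but they are not of the form (2).

General weight matrices appear in the analysis sparsity model [11]. The work closest to our question is that of Kelner, Koehler, Meka and Rohatgi [12], who prove upper and lower bounds for such matrices in regression with random design. In their lower bounds, $\mathsf W$ is chosen before the design is drawn. Here $\mathsf A$ comes from the PDE and $\mathsf W$ is chosen afterwards. We are not aware of earlier versions of either theorem.

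Section 2 describes the setting, and Section 3 explains the quadratic law informally. The results are proved in Section 4. Two classical tools are derived in the appendices.

## 2 Preliminaries

Let $\Omega\subset\mathbb R^2=\mathbb C$ be a bounded Lipschitz domain and let $\epsilon>0$. Let $Z=\{z_1,\dots,z_n\}$ consist of the points of $h\mathbb Z^2\cap\Omega$ at distance more than $h$ from $\partial\Omega$. Then $nh^2\to|\Omega|$ as $h\to0$. The basis function $\phi_j$ is the normalized characteristic function of the disc with centre $z_j$ and radius $h/2$.

By *$m$ measurements* we mean functions $g_1,\dots,g_m\in L^2(\partial\Omega)$ that do not depend on $h$. They define
$$\mathsf A_{ij}=\int_{\partial\Omega}g_i\,u(\phi_j),$$
where $u(\phi_j)$ is the exact weak solution of (1) with $f=\phi_j$. Let $u_i$ solve $\Delta u_i=\epsilon u_i$ with Neumann data $g_i$. Green's formula and the mean value property give
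$$\mathsf A_{ij}=\int_\Omega\phi_ju_i=c_h\,u_i(z_j),\qquad c_h>0.$$
We regard vectors as functions on $Z$ and put $V=\operatorname{span}\{u_1,\dots,u_m\}$. Thus $v\in\mathcal N(\mathsf A)$ if and only if $\langle u,v\rangle=\sum_ju(z_j)v_j=0$ for all $u\in V$.

The *Bessel measurements of degree $D$* are the normal derivatives of the $m=2D+1$ functions spanning
$$V_D=\operatorname{span}\{I_l(\sqrt\epsilon\,r)\cos l\vartheta,\ I_l(\sqrt\epsilon\,r)\sin l\vartheta:\ 0\le l\le D\}.$$
Here $I_l$ is the modified Bessel function and $(r,\vartheta)$ are polar coordinates. On a disc centred at the origin, these measurements are the low Fourier coefficients of the boundary data. They play the role of the truncated SVD in [1].

Let $\Sigma(s,q,\rho)$ be the set of vectors with at most $s$ support points, of which at most $q$ lie in any open disc of radius $\rho$. This is a form of Donoho's Rayleigh regularity [13]. The set $\Sigma(s,s,\rho)$ consists of all $s$-sparse vectors. With $b=\mathsf Ax$, the limit $\alpha\to0$ of (2) is

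- **Problem I:** $\ \min_{y\in\mathbb R^n}\|\mathsf Wy\|_1$ subject to $\mathsf Ay=\mathsf Ax$.

We say that $\mathsf W$ *recovers* $\Sigma$ if every $x\in\Sigma$ is the unique solution of its Problem I.

Unless a constant is called absolute, it may depend on $\Omega,\epsilon,s,q,\rho,\gamma$ and the measurements. The same applies to the meaning of "small $h$". Constants never depend on $h$, $x$ or $\mathsf W$.

The next lemma is a form of the similarity principle of Bers and Vekua [14, 15]. It is proved in Appendix A.

**Lemma 2.1.** *There is $C_0=C_0(\Omega,\epsilon)$ with the following property. If $P$ is a complex polynomial of degree at most $D$ and $P(z_0)=1$ for some $z_0\in\Omega$, then some $u\in V_D$ satisfies $u(z_0)=1$ and $|u|\le C_0|P|$ in $\Omega$.*

Applied to Lagrange polynomials, the lemma shows that any $2s$ columns of $\mathsf A$ are independent when $D=2s-1$. Hence $4s-1$ measurements determine every $s$-sparse source.

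## 3 Motivation

This section is informal and is not used in the proofs.

A source and a sink in neighbouring cells almost cancel in the data, but a diagonal $\mathsf W$ charges for both in full. To avoid this, the large rows of $\mathsf W$ must resemble members of $V$. On the other hand, $\|\mathsf W\cdot\|_1$ has a kink at a generic vector with a given support only if some rows vanish on that support.

If one row is to serve many supports, it should vanish on small discs around the $s$ sources. With polynomially many rows, these discs have radius $h^{O(1/s)}$. A member of $V$ can be set to zero on such a disc, with an error that is a fixed power of $h$, if it has a zero of order about $s$ there. We therefore expect to need about $s^2$ zeros, and thus about $s^2$ measurements.

## 4 Analysis

### 4.1 A weight matrix with nearly $n$ rows

**Theorem 4.1 (Exact recovery without separation).** *Let $1\le q\le s$, $\rho>0$ and $0<\gamma\le1$. Let $\mathsf A$ be given by the Bessel measurements of degree*
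$$D\ge s^2\exp(14q/\sqrt\gamma).$$
*For all small $h$ there is a matrix $\mathsf W$ with at most $n^{1+\gamma}$ rows such that*
$$\|\mathsf W(x+v)\|_1\ge\|\mathsf Wx\|_1+\tfrac12\|v\|_1\qquad\text{for all }x\in\Sigma(s,q,\rho),\ v\in\mathcal N(\mathsf A). \tag{3}$$
*In particular, $\mathsf W$ recovers $\Sigma(s,q,\rho)$.*

Decreasing $\rho$ enlarges the class, so we may assume that $\rho\le1$. Put
$$\lambda=\frac{\gamma}{10q},\qquad \mu=\frac{\gamma}{10s}.$$

Fix $j$. We cover the grid points with $0<|z-z_j|<\rho$ by $O(h^{-2\lambda}\log(1/h))$ *near discs*
$$|z-c|\le h^\lambda|c-z_j|.$$
The centres are obtained by taking a maximal $2^ih^{1+\lambda}$-separated subset of these points in each annulus $2^ih\le|z-z_j|<2^{i+1}h$. Similarly, we cover the grid points with $|z-z_j|\ge\rho$ by $O(h^{-2\mu})$ *far discs* of radius $h^\mu$, centred at such points. For small $h$, none of the discs contains $z_j$.

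A *cover* for $j$ is a choice of at most $q$ near discs and at most $s$ far discs. We write $H$ for the set of grid points in the chosen discs. The number of covers for each $j$ is at most some
$$G\le h^{-2q\lambda-2s\mu-o(1)}=h^{-2\gamma/5-o(1)}. \tag{4}$$

Let $\mathcal U_j$ be the family of sets $U\subset Z\setminus\{z_j\}$ with at most $s$ points, of which at most $q$ satisfy $|z-z_j|<\rho$. For $x\in\Sigma(s,q,\rho)$, the set $\operatorname{supp}x\setminus\{z_j\}$ belongs to $\mathcal U_j$ and lies in $H$ for some cover.

**Lemma 4.2.** *Let $h$ be small. For every $j$, every cover and every $U\in\mathcal U_j$, there is $u_U\in V_D$ with*
$$u_U(z_j)=1,\qquad u_U=0\text{ on }U,\qquad |u_U|\le h^3\text{ on }H.$$

*Proof.* We use an annihilating polynomial as in Prony's method, with multiple zeros at the centres. Order the near centres $c_1,\dots,c_k$ so that
$$|c_i-z_j|=h^{1-a_i},\qquad 0\le a_1\le\dots\le a_k\le1.$$
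Define recursively
$$F_i=\sum_{l<i}R_l(a_i-a_l),\qquad R_i=\Big\lceil\frac{F_i+q+4}{\lambda}\Big\rceil.$$
Then put
$$F_*=\sum_iR_i(1-a_i),\qquad R=\Big\lceil\frac{F_*+q+4}{\mu}\Big\rceil,$$
$$P(z)=\prod_{i=1}^k\Big(\frac{z-c_i}{z_j-c_i}\Big)^{R_i}\prod_{\text{far centres }c}\Big(\frac{z-c}{z_j-c}\Big)^{R}\prod_{\zeta\in U}\frac{z-\zeta}{z_j-\zeta}.$$

*Degree.* Let $Y=q/\sqrt\gamma\ge1$ and $\kappa=5Y$. Let $a$ increase from $0$ to $1$, and insert the $i$th near disc when $a$ reaches $a_i$. We follow the quantity
$$\Phi=\sum R_i+\kappa\Big(q+4+\sum R_i(a-a_i)\Big),$$
where the sums run over the discs inserted so far.

Initially $\Phi=\kappa(q+4)$. Between insertions, $d\Phi/da\le\kappa\Phi$. An insertion adds $R_i\le2\Phi/(\kappa\lambda)$. Hence the final value satisfies
$$\Phi\le\kappa(q+4)\exp\Big(\kappa+\frac{2q}{\kappa\lambda}\Big)=\kappa(q+4)e^{9Y}.$$
It follows that $\sum R_i\le25Y^2e^{9Y}$ and $F_*+q+4\le5Ye^{9Y}$. Since $1/\gamma\le Y^2$, we get $R\le100sY^3e^{9Y}$. Using $Y\le e^{Y-1}$,
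$$\deg P\le126\,s^2Y^3e^{9Y}\le s^2e^{14Y}\le D.$$

*Size.* All exponents are bounded by $D$, so the following estimates are uniform. In $\Omega$, the product over $U$ is $O(h^{-q})$ and each far factor is $O(1)$.

On the $i$th near disc, the $i$th near factor is at most $h^{\lambda R_i}$. The factor with index $l<i$ is $O(h^{-R_l(a_i-a_l)})$, and those with $l>i$ are $O(1)$. Thus $P=O(h^{\lambda R_i-F_i-q})=O(h^4)$ there.

On a far disc, the corresponding far factor is $O(h^{\mu R})$ and the product of the near factors is $O(h^{-F_*})$. Again $P=O(h^4)$. Lemma 2.1 with $z_0=z_j$ completes the proof. ∎

*Proof of Theorem 4.1.* Put $\eta=h^3$ and $\beta=1/(12G)$. Throughout, $x\in\Sigma(s,q,\rho)$ and $v\in\mathcal N(\mathsf A)$.

*Auxiliary vectors.* Fix $j$ and a cover, and let $E=Z\setminus(H\cup\{z_j\})$. Define
$$w_*=-u_\emptyset\mathbf 1_E,\qquad y_U=(u_U-u_\emptyset)\mathbf 1_E\quad(U\in\mathcal U_j).$$
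Since $v$ is orthogonal to $u_\emptyset$ and $u_U$, Lemma 4.2 gives
$$|\langle w_*,v\rangle-v_j|\le\eta\|v\|_1,\qquad|\langle y_U,v\rangle|\le2\eta\|v\|_1. \tag{5}$$
For $U=\operatorname{supp}x\setminus\{z_j\}$ we have $\langle y_U,x\rangle=\langle w_*,x\rangle$.

The vectors $y_U$ span a space of dimension at most $m$. As in Auerbach's lemma, choose among them a basis of maximal volume. Pad it with zero vectors to obtain $y_1,\dots,y_m$. By Cramer's rule, each $y_U$ is a combination of these with coefficients in $[-1,1]$. Therefore
$$|\langle w_*,x\rangle|\le m\|\xi(x)\|_\infty,\qquad \xi(x)=(\langle y_l,x\rangle)_{l=1}^m. \tag{6}$$

*The rows.* If $\omega$ is uniform on $[-1,1]^m$, then $|\omega\cdot\xi|<\beta\|\xi\|_\infty$ has probability at most $\beta$ for each $\xi$. The Vapnik–Chervonenkis theorem [16] gives $J=O(\beta^{-3})$ points $\omega^1,\dots,\omega^J$ in the cube whose empirical measure is within $\beta$ of the uniform measure on every half-space. A slab is a difference of two half-spaces. Hence, for every $\xi$,
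$$\#\{i:|\omega^i\cdot\xi|<\beta\|\xi\|_\infty\}\le3\beta J. \tag{7}$$

Let $y^i=(m/\beta)\sum_l\omega^i_ly_l$. For each $j$ and each cover, we put the rows
$$\frac{w_*+y^i}{2J},\qquad\frac{w_*-y^i}{2J},\qquad i=1,\dots,J,$$
into $\mathsf W$. By (4), the total number of rows is $O(nG^4)\le n^{1+4\gamma/5+o(1)}$. This is at most $n^{1+\gamma}$ for small $h$.

*Recovery.* Since $|a+b|+|a-b|=2\max\{|a|,|b|\}$, the rows belonging to one cover contribute
$$\Psi(x)=\frac1J\sum_{i=1}^J\max\{|\langle w_*,x\rangle|,|\langle y^i,x\rangle|\}$$
to $\|\mathsf Wx\|_1$.

By (6) and (7), the second entry attains the maximum at $x$ for all but $3\beta J$ indices. By (5), $|\langle y^i,v\rangle|\le2m^2\beta^{-1}\eta\|v\|_1$. When $x$ is replaced by $x+v$, each of these maxima decreases by at most this amount. Each exceptional maximum decreases by at most this amount plus $|v_j|+\eta\|v\|_1$. Thus every cover satisfies
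$$\Psi(x+v)-\Psi(x)\ge-3\beta|v_j|-3m^2\beta^{-1}\eta\|v\|_1. \tag{8}$$

For each $j$, some cover has $\operatorname{supp}x\subset H\cup\{z_j\}$. Its rows are supported in $E$, so $\Psi(x)=0$ and
$$\Psi(x+v)-\Psi(x)\ge|\langle w_*,v\rangle|\ge|v_j|-\eta\|v\|_1. \tag{9}$$

Use (9) for one such cover for each $j$, and (8) for all other covers. Summation gives
$$\|\mathsf W(x+v)\|_1-\|\mathsf Wx\|_1\ge\Big(\tfrac34-n\eta\,(1+36m^2G^2)\Big)\|v\|_1.$$
By (4), $n\eta G^2\le h^{1/5-o(1)}\to0$. This proves (3). ∎

### 4.2 A lower bound for all weight matrices

**Theorem 4.3.** *There is an absolute constant $c>0$ such that the following holds. Let $6\le q\le s$, and let $\mathsf A$ be given by any $m$ measurements. There is $\rho_0>0$, depending on $\Omega,\epsilon,s$ and the measurements, such that for $0<\rho\le\rho_0$ and all small $h$, every matrix that recovers $\Sigma(s,q,\rho)$ has at least*
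$$n^{\,c\,\min\{s,\;qs^2/m\}}$$
*rows.*

Let $\mathsf W$ recover $\Sigma=\Sigma(s,q,\rho)$. Let $T$ be the support of a vector in $\Sigma$, and let $\mathsf W_T$ consist of the rows that vanish on $T$. Call $y$ *compatible* with $T$ if $T\cup\operatorname{supp}y$ is also the support of a vector in $\Sigma$. The next lemma uses the perturbation argument behind null space conditions, cf. [11].

**Lemma 4.4.** *The matrix $\mathsf W_T$ has rank at least $n-m$. For small $h$, there is a compact set $\mathcal K_T\subset V$ such that*
$$\|\mathsf W_Ty\|_1=\max_{u\in\mathcal K_T}|\langle u,y\rangle|\qquad\text{for all $y$ compatible with }T. \tag{10}$$

*Proof.* Choose $x$ supported in $T$ such that $\langle w,x\rangle\ne0$ for every row $w$ outside $\mathsf W_T$. Let $y$ be compatible and let $0\ne v\in\mathcal N(\mathsf A)$. Recovery gives
$$\|\mathsf W(x\pm\tau y)\|_1<\|\mathsf W(x\pm\tau(y+v))\|_1,\qquad\tau>0.$$
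Add the two inequalities. For small $\tau$, a row outside $\mathsf W_T$ contributes $2|\langle w,x\rangle|$ to each side. Hence
$$\|\mathsf W_Ty\|_1<\|\mathsf W_T(y+v)\|_1.$$

Taking $y=0$ shows that $\mathsf W_T$ is injective on $\mathcal N(\mathsf A)$, which gives the rank bound. Moreover, $\|\mathsf W_Ty\|_1$ agrees on compatible vectors with the seminorm $\min_{v\in\mathcal N(\mathsf A)}\|\mathsf W_T(y+v)\|_1$. This seminorm vanishes on $\mathcal N(\mathsf A)$. It is therefore the support function of a compact symmetric subset of $\mathcal N(\mathsf A)^\perp=V|_Z$. For small $h$, restriction to $Z$ is injective on $V$, and (10) follows. ∎

In particular $N\ge n-m$. This proves the theorem for $s<10$ if $c\le1/10$, so we assume from now on that $s\ge10$.

For a disc $B$, let $kB$ be the concentric disc with $k$ times the radius.

**Lemma 4.5.** *There is a disc $B$ of radius at most $1/\sqrt\epsilon$, with $\overline{8B}\subset\Omega$, such that*
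$$\sup_{8B}|u|\le\frac{16^m}{|B|}\int_B|u|\qquad\text{for all }u\in V. \tag{11}$$

*Proof.* Linearly independent analytic functions, at most $m$ in number, have a generalized Wronskian that is not identically zero and involves only derivatives of order less than $m$ [17]. Hence there is a point $z_0\in\Omega$ at which every nonzero $u\in V$ vanishes to order less than $m$.

Choose a basis $\tilde u_i$ of $V$ adapted to the order of vanishing at $z_0$. Its leading Taylor terms $P_i$ are then linearly independent. They are harmonic and have degrees $d_i<m$. As $r_0\to0$,
$$r_0^{-d_i}\tilde u_i(z_0+r_0\zeta)\to P_i(\zeta)\qquad\text{uniformly for }|\zeta|\le8.$$

For $P=\operatorname{Re}\sum_{l<m}c_l\zeta^l$ with $c_0$ real, orthogonality bounds $|c_l|$ by $2l+2$ times the mean of $|P|$ over the unit disc. So $P$ satisfies (11) on the unit disc with the constant $16^m/2$. By compactness of the coefficient sphere, (11) holds for the disc with centre $z_0$ and small radius $r_0$. ∎

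Put $t=\lfloor s/2\rfloor$, and let $d$ be the largest integer with
$$4d+1\le\min\{q-1,\,s-t\}.$$
Then $d\ge1$ and $d\ge q/16$. Fix distinct points $p_1,\dots,p_t\in B$, and let $\rho_0$ be a quarter of their minimal distance. Let $Q_i$ be the set of grid points in the axis-parallel square with centre $p_i$ and side $1/\log(1/h)$.

Let $L_h$ be the central difference approximation of $-\Delta+\epsilon$ of order $2d$, specified in Appendix B. Its stencil has $4d+1$ points. Since $V$ is a finite dimensional space of smooth solutions, there is $C_V>0$ such that
$$|L_hu|\le C_Vh^{2d}\,|B|^{-1}\int_B|u|\quad\text{on }7B,\qquad u\in V. \tag{12}$$

Write $\|w\|_B=h^2\sum_{z\in Z\cap B}|w(z)|$, and likewise for other discs. We call $w\in\mathbb R^n$ *regular* if $\|w\|_B>0$ and
$$16^{-m}\|w\|_{8B}+C_V^{-1}h^{-2d}\|L_hw\|_{7B}\le230\,\|w\|_B. \tag{13}$$

**Lemma 4.6.** *There is an absolute constant $C_1$ such that, with*
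$$r=\lceil2C_1m/t\rceil,\qquad\theta=\min\{1,d/r\},$$
*the following holds for small $h$. Every regular $w$ has at least $t/2$ indices $i$ for which $w$ vanishes on at most the fraction $h^{\theta/2}$ of $Q_i$.*

*Proof.* Suppose that the claim fails for regular vectors $w$ along a sequence $h\to0$. Normalize them by $\|w\|_B=1$. By Appendix B,
$$w=w_0+O(h^d)\quad\text{on }Z\cap5B, \tag{14}$$
where the difference quotients of $w_0$ of each order are bounded independently of $h$.

By the Arzelà–Ascoli theorem, we may assume that $w_0$ and all its difference quotients converge locally uniformly to a smooth function $u$ and its derivatives. Summation by parts and (13) give
$$\Delta u=\epsilon u\ \text{ in }5B,\qquad\int_B|u|=1,\qquad\int_{5B}|u|\le230\cdot16^m. \tag{15}$$

*Few zeros have high order.* This is the usual passage from a growth bound to a count of zeros. For this step only, rescale $B$ to the unit disc, so that $\Delta u=\kappa^2u$ with $0<\kappa\le1$.

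The function $\varphi=e^{-\kappa\operatorname{Re}z}u$ satisfies $\Delta\varphi+2\kappa\partial_1\varphi=0$. Hence $|\bar\partial\partial\varphi|\le|\partial\varphi|$. By the factorization at the beginning of Appendix A, $\partial\varphi=e^g\chi$ in $4B$, where $\chi$ is holomorphic and $|g|$ is bounded by an absolute constant.

Assume that $u$ has a zero in $B$, since otherwise there is nothing to count. Then $\int_B|u|\le C\sup_B|\nabla\varphi|$. Interior estimates and (15) give
$$\sup_{4B}|\chi|\le C\,16^m\sup_B|\chi|,$$
with $C$ absolute. Apply Jensen's formula, with radii $2$ and $3$, at a point of $\overline B$ where $|\chi|$ is largest. It shows that $\chi$ has at most $C_1m$ zeros in $B$, counted with multiplicity. This defines $C_1$.

A zero of $u$ of order greater than $r$ is a zero of $\chi$ of order at least $r$. So at least $t/2$ of the points $p_i$ have order of vanishing $k\le r$.

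*Near these points, $w$ has few zeros.* If $k=0$, then $w$ has no zeros in $Q_i$ for small $h$. Let $k\ge1$. The leading Taylor term of $u$ at $p_i$ is nonzero at some vector $e=(1,l)$ with $l\in\{0,\dots,k\}$. For small $h$, the $k$th difference quotient of $w_0$ in direction $e$ therefore has constant sign near $Q_i$ and is bounded away from zero.

Consider $k+1$ points of $Q_i$ on a line in direction $e$. The divided difference of $w_0$ at these points is a convex combination of divided differences at consecutive grid points [18]. It is thus also bounded away from zero. If the points are zeros of $w$ with mutual distances at least $\delta$, then (14) bounds the same divided difference by $O(h^d\delta^{-k})$. Hence $\delta=O(h^{d/k})$.

Each such line therefore contains $O(1+h^{d/k-1})=O(h^{\theta-1})$ zeros of $w$ in $Q_i$. The set $Q_i$ is covered by $O(1/(h\log(1/h)))$ of these lines. The fraction of zeros in $Q_i$ is consequently $O(h^\theta\log(1/h))$, which is less than $h^{\theta/2}$ for small $h$. This contradicts the choice of the sequence. ∎

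*Proof of Theorem 4.3.* Let $T$ contain one point from each $Q_i$. For small $h$, an open disc of radius $\rho\le\rho_0$ contains at most one point of $T$. By the choice of $d$, all unit vectors, and all stencils of $L_h$ centred in $7B$, are compatible with $T$.

*Some row of $\mathsf W_T$ is regular.* Let
$$\Lambda=\max_{u\in\mathcal K_T}\int_B|u|.$$
Since $\mathsf W_T\ne0$, (10) and (11) together with analyticity show that $\Lambda>0$. Apply (10) to unit vectors and stencils, and sum over their positions. Riemann sums converge uniformly on bounded subsets of $V$. Thus (11) and (12) give, for small $h$,
$$\sum_w\|w\|_B\ge\frac\Lambda2,\qquad\sum_w\|w\|_{8B}\le65\cdot16^m\Lambda,\qquad\sum_w\|L_hw\|_{7B}\le50\,C_Vh^{2d}\Lambda,$$
where the sums run over the rows of $\mathsf W_T$. The left-hand sides of (13) therefore sum to at most $115\Lambda\le230\sum_w\|w\|_B$. So at least one row is regular.

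*Counting.* Regularity does not depend on $T$. Choose the points of $T$ independently and uniformly from $Q_1,\dots,Q_t$. By Lemma 4.6, a fixed regular row vanishes on $T$ with probability at most $h^{\theta t/4}$. Since some regular row vanishes on every $T$,
$$N\ge h^{-\theta t/4}.$$

Finally, $t\ge s/3$, $d\ge q/16$ and $r\le\max\{1,4C_1m/t\}$. Hence $\theta t$ is at least an absolute constant times $\min\{s,qs^2/m\}$. The theorem follows because $nh^2\to|\Omega|$. ∎

**Remark 4.7 (Diagonal weights).** For fixed measurements and small $h$, no diagonal $\mathsf W$ recovers all $2$-sparse vectors. Take $T=\emptyset$ in the argument above. Some diagonal entry associated with a point of $B$ has modulus at least a constant times $\Lambda$. Applying (10) to the difference of two neighbouring unit vectors bounds the same entry by $O(h\Lambda)$, a contradiction.

### 4.3 The number of measurements

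Fix $p>1$. Let $m_p(s,q)$ be the least number of measurements that can be chosen with the following property: for every $\rho>0$ and all small $h$, some matrix with at most $n^p$ rows recovers $\Sigma(s,q,\rho)$.

**Corollary 4.8.** *Let $6\le q\le s$ and $s>p/c$, with $c$ as in Theorem 4.3. Put $\gamma=\min\{1,p-1\}$. Then*
$$\frac{c\,q}{p}\,s^2\ \le\ m_p(s,q)\ \le\ 2s^2e^{14q/\sqrt\gamma}+3.$$
*Thus $m_p(s,q)=\Theta(s^2)$ for fixed $p$ and $q$. For all $s$-sparse vectors,*
$$cs^3/p\ \le\ m_p(s,s)\ \le\ e^{16s/\sqrt\gamma}.$$

*Proof.* Theorem 4.3 gives $c\min\{s,qs^2/m\}\le p$. Since $cs>p$, the lower bounds follow. For the upper bounds, apply Theorem 4.1 with $D=\lceil s^2e^{14q/\sqrt\gamma}\rceil$ and $m=2D+1$. The last estimate uses $s^2\le e^{2s-2}$. ∎

## 5 Conclusions

On fine planar grids, the single-source theorem of [1] extends to any fixed number of sources and sinks if the weight matrix may have slightly more than $n$ rows and enough measurements are taken. No separation or sign condition is needed. When at most a fixed number $q\ge6$ of sources are close together, the number of measurements required by weight matrices of fixed polynomial size is of order $s^2$. Identifiability needs only $O(s)$ measurements.

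We have not determined the order of $m_p(s,s)$. The exponential upper bound comes from chains of sources at many different distances from one point. The lower bound does not cover $q\le5$, and neither theorem covers three dimensions.

The results concern exact data, an exactly solved state equation and the limit $h\to0$. We make no claim about stability under noise, the cost of computing $\mathsf W$, or performance on grids of practical size.

## A The similarity principle

Let $\mathbb D$ be a disc, and let $\mathcal T$ be the Cauchy transform. If $a$ is bounded and supported in $\overline{\mathbb D}$, then $\bar\partial\mathcal Ta=a$. The function $\mathcal Ta$ is Hölder continuous, tends to zero at infinity, and satisfies $\|\mathcal Ta\|_\infty\le C_{\mathbb D}\|a\|_\infty$; see [15].

Suppose that $\psi$ is continuous and $|\bar\partial\psi|\le M|\psi|$ in $\mathbb D$. Put
$$g=\mathcal T(\mathbf 1_{\mathbb D}\,\bar\partial\psi/\psi),$$
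where the quotient is zero wherever $\psi=0$. Then $\psi e^{-g}$ is holomorphic in $\mathbb D$, and $|g|\le C_{\mathbb D}M$.

If, in addition, $\psi$ is bounded on $\mathbb C$ and $\bar\partial\psi$ is a bounded function supported in $\overline{\mathbb D}$, then Liouville's theorem shows that $\psi e^{-g}$ is constant. In that case
$$\sup|\psi|\le e^{2C_{\mathbb D}M}\inf|\psi|. \tag{16}$$

*Proof of Lemma 2.1.* Let $\mathbb D\supset\overline\Omega$ be centred at the origin. Put
$$f_0(z)=I_0(\sqrt\epsilon|z|),\qquad a=\mathbf 1_{\mathbb D}\,\bar\partial f_0/f_0,\qquad\tilde a=a\bar P/P.$$
Consider the equation
$$\psi=1+\mathcal T(\tilde a\bar\psi)-\mathcal T(\tilde a\bar\psi)(z_0).$$
It is a real-linear Fredholm equation in $C(\overline{\mathbb D})$, and the formula extends each solution to a bounded function on $\mathbb C$. A solution of the homogeneous equation vanishes at $z_0$, so it is zero by (16). Hence the equation has a solution. This solution satisfies $\psi(z_0)=1$ and, by (16), $|\psi|\le C_0$, with $C_0$ independent of $P$.

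The function $X=P\psi$ solves $\bar\partial X=a\overline X$. Write $X=f_0\varphi+i\varphi'/f_0$ with real $\varphi,\varphi'$. In $\mathbb D$, the equation becomes
$$f_0^2\,\bar\partial\varphi+i\,\bar\partial\varphi'=0.$$
It follows that $\operatorname{div}(f_0^2\nabla\varphi)=0$. Since $\Delta f_0=\epsilon f_0$, the function $u=\operatorname{Re}X=f_0\varphi$ solves $\Delta u=\epsilon u$. Clearly $u(z_0)=1$ and $|u|\le C_0|P|$.

It remains to show that $u\in V_D$. Since $a(e^{i\tau}z)=e^{i\tau}a(z)$, rotations of $X$ solve the same equation as $X$. So does
$$X_l(z)=\frac1\pi\int_0^{2\pi}X(e^{i\tau}z)\cos l\tau\,d\tau,$$
which is the part of $X$ with angular frequencies $\pm l$. Outside $\mathbb D$, the function $X$ is holomorphic and $O(|z|^D)$. For $l>D$, therefore, $X_l$ tends to zero at infinity, and (16) gives $X_l=0$. Thus $u$ has only frequencies $|l|\le D$, and separation of variables gives $u\in V_D$. ∎

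## B Interior regularity on the grid

The following is the standard interior regularity argument for elliptic difference operators, cf. [19]. The operator $L_h$ has the symbol
$$\ell_h(\xi)=\epsilon+h^{-2}\sum_{i=1}^2\sum_{k=1}^db_k\Big(4\sin^2\frac{h\xi_i}{2}\Big)^k,\qquad b_k=\frac{2}{k^2\binom{2k}{k}}.$$
The full series $\sum_{k\ge1}b_k(4\sin^2(\tau/2))^k$ equals $\tau^2$ for $|\tau|\le\pi$, so $L_h$ is accurate to order $2d$. On $[-\pi/h,\pi/h]^2$,
$$\ell_h(\xi)\ge\epsilon+\frac{4}{\pi^2}|\xi|^2,\qquad|\partial^\nu\ell_h(\xi)|\le C_\nu(1+|\xi|)^{2-|\nu|}.$$

The fundamental solution
$$\Gamma_h(z)=\frac1{4\pi^2}\int_{[-\pi/h,\pi/h]^2}\frac{e^{iz\cdot\xi}}{\ell_h(\xi)}\,d\xi,\qquad z\in h\mathbb Z^2,$$
is therefore $O(\log(1/h))$. Taking a difference quotient of order $k$ multiplies the integrand by a periodic symbol of order $k$. We integrate by parts $k+1$ times. Periodicity removes the boundary terms, and the new integrand is $O(|z|^{-k-1}(1+|\xi|)^{-3})$. Hence each difference quotient of $\Gamma_h$ is bounded away from the origin, uniformly in $h$.

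Let $\sigma\in C_c^\infty(7B)$ equal $1$ on $6B$. For grid points $z\in\frac{11}2B$ and small $h$,
$$L_h\big[\sigma\,\Gamma_h(z-\cdot)\big](y)=h^{-2}\delta_{zy}+k_h(z,y).$$
Here $k_h(z,y)=0$ unless $y$ is within distance $dh$ of $7B\setminus6B$. By the discrete Leibniz rule, $k_h$ and each of its difference quotients in $z$ are bounded uniformly in $h$.

Since $L_h$ is symmetric,
$$w(z)=-h^2\sum_yk_h(z,y)w(y)+h^2\sum_y\sigma(y)\Gamma_h(z-y)L_hw(y).$$
Let $w$ be regular with $\|w\|_B=1$, and call the first term $w_0(z)$. By (13), the difference quotients of $w_0$ of each order are bounded on $5B$. The second term is $O(h^{2d}\log(1/h))=O(h^d)$. This proves (14).
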